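# FINITE-DIMENSIONAL MODELS CLOSED UNDER WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study families of absolutely continuous laws on $\mathbb R^d$ with finite second moments which are identified by a continuous finite-dimensional parameter and contain the Wasserstein barycenters of any two of their members. No smoothness is assumed. We prove that the interior of such a family is dense in it and is a real-analytic Riemannian manifold. If moreover the members have finite moments of all orders and are distinguished by them, then every optimal coupling in the interior is given by one matrix formula involving finitely many vector fields, and the Wasserstein distance is an algebraic function of normal coordinates. Without the moment condition, we show that if all members are equivalent to Lebesgue measure on a fixed convex set containing no affine plane, then their optimal maps are necessarily closed under composition. Finally, we construct explicit closed families of smooth, compactly supported densities in the plane which are not isometric to any set of Gaussian laws.

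**Keywords:** Wasserstein barycenter, geodesic convexity, parametric model, closed-form optimal transport, algebraic function, stochastic gradient descent.

## 1. Introduction

Take a model space $\mathcal M$ of laws on $\mathbb R^d$ and a posterior distribution on it. Backhoff-Veraguas, Fontbona, Rios and Tobar [4] proposed to summarize the posterior by its Wasserstein barycenter [1], computed by stochastic gradient descent. Unlike the Bayesian model average, this estimator can remain inside $\mathcal M$. Computing it, however, requires the optimal maps between models. Section 5 of [4] lists families for which both matters are resolved at once: barycenters stay in the family, and optimal maps are explicit. We ask whether the first property forces the second, and whether there are families of a different kind.

**Definition 1.1.** A nonempty set $\mathcal M\subseteq\mathcal W_{2,ac}(\mathbb R^d)$ is a *closed model* if

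(a) there is a $W_2$-continuous injection of $\mathcal M$ into some $\mathbb R^\ell$;

(b) for $m,m'\in\mathcal M$ and $t\in[0,1]$, the barycenter of $(1-t)\delta_m+t\delta_{m'}$ belongs to $\mathcal M$.

Condition (b) is geodesic convexity. It says precisely that the descent steps of [4] never leave $\mathcal M$. The standard examples are built from two kinds of families. The first are the *compatible* ones [6, 11], whose optimal maps satisfy Condition (4.20) of [4], namely

$$T_{m}^{m''}=T_{m'}^{m''}\circ T_m^{m'}\qquad(m,m',m''\in\mathcal M).\tag{1.1}$$

These are flat, and include univariate, common-copula and spherically equivalent families. The second are the Gaussian laws and, more generally, elliptical laws with a fixed generator [10, 17, 2].

Our first and main contribution is that closedness alone produces closed formulae. Theorem 2.1 shows that a closed model has a dense interior which is an analytic Riemannian manifold, with a global chart $u\mapsto m_u$. Suppose that the members have finite moments of all orders and are distinguished by them. Then Theorem 3.2 gives

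$$W_2^2(m_u,m_{u'})=|h|^2+\big|(I+S(u))^{-1}A(u)h\big|^2,\tag{1.2}$$

where $A(u)$ and $S(u)$ are finite matrices depending linearly on $u$, and $h$ is an algebraic function of $(u,u')$. The same data describe all optimal couplings.

The second contribution, Theorem 4.1, concerns models whose members are equivalent to Lebesgue measure on a fixed convex set. We prove that such a set carries a non-compatible closed model if and only if it contains an affine plane. On a cube, a simplex or an orthant, the restrictive condition (1.1) is therefore unavoidable.

The third contribution, Theorem 6.1, shows that the conclusion "algebraic" cannot be improved to "flat or Gaussian". For each integer $k\ge2$ we exhibit a three-dimensional closed model of smooth densities on annuli of $\mathbb R^2$, indexed by $(a,b)\in\mathbb C^2$ modulo a circle, for which

$$W_2^2(m_{a,b},m_{a',b'})=\min_{\alpha\in\mathbb R}\ |a-e^{i\alpha}a'|^2+|b-e^{ik\alpha}b'|^2 .\tag{1.3}$$

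In addition, Section 5 shows that the algorithm of [4] converges at the parametric rate in every closed model, provided the posterior is concentrated on a small interior ball.

The works cited above, like the recent study [18] of transport on Lie group orbits, start from a structure and deduce formulae. We argue in the opposite direction. Our computations rest on Otto's submersion picture [16] (see also [14]). The dimension count of Lemma 2.2 is in the spirit of the theory of Alexandrov spaces [7]. The closest analogue of Theorem 3.2 that we know is the algebraicity of singular Riemannian foliations of spheres [15], which is proved by a different method. For isometric embeddings of Euclidean spaces into Wasserstein space, see [13]. We do not classify all non-compatible closed models; in particular, we leave open whether non-Gaussian geometries occur for smooth, everywhere positive densities.

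As for notation, $\mathcal W_{2,ac}(\mathbb R^d)$ is the set of absolutely continuous laws with finite second moment, $T(m)$ is a push-forward, and $T_m^{m'}$ is the optimal map. We write $L^2(m)$ for square-integrable vector fields, with inner product $\langle\cdot,\cdot\rangle$, and set $\log_m m':=T_m^{m'}-\mathrm{id}$.

## 2. Regularity of closed models

We use three standard facts; see [19, Chapters 5, 7 and 9] and [3, Chapter 8].

* **(F1)** For $m\in\mathcal W_{2,ac}$, the optimal plan towards any $m'$ is unique and is induced by the gradient of a convex function. Conversely, such gradients in $L^2(m)$ are optimal. The barycenter in Definition 1.1(b) is $(\mathrm{id}+t\log_m m')(m)$, and this curve is the only geodesic from $m$ to $m'$.
* **(F2)** The optimal plan depends continuously on $(m,m')\in\mathcal W_{2,ac}\times\mathcal W_{2,ac}$. For fixed $m$, the map $\log_m$ is a homeomorphism onto its image in $L^2(m)$.
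* **(F3)** $\log_m m'$ lies in $\mathcal G_m$, the closure of $\{\nabla\chi:\chi\in C_c^\infty\}$ in $L^2(m)$.

Since $m$ is absolutely continuous, truncation and mollification show that $\mathcal G_m$ contains every square-integrable gradient of a locally Lipschitz function.

Let $\mathcal M^\circ$, the *interior* of $\mathcal M$, be the set of points having a neighbourhood in $\mathcal M$ homeomorphic to a Euclidean space.

**Theorem 2.1.** *Let $\mathcal M$ be a closed model. Then $\mathcal M^\circ$ is a closed model which is dense in $\mathcal M$, and the optimal maps between its members are Lipschitz. For each $m\in\mathcal M^\circ$ there are Lipschitz gradient fields $Y_1,\dots,Y_n$, orthonormal in $L^2(m)$, and an open set $U\subseteq\mathbb R^n$, star-shaped about $0$, with the following properties. Put*

$$Y_u:=\sum_i u_iY_i,\qquad X_u:=\mathrm{id}+Y_u,\qquad m_u:=X_u(m).$$

*(i) The map $u\mapsto m_u$ is a homeomorphism from $U$ onto $\mathcal M^\circ$, and $X_u=T_m^{m_u}$.*

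*(ii) In this chart, $W_2$ is the distance of a real-analytic Riemannian metric.*

We prove the theorem in two steps.

### 2.1. Normal coordinates

Let $V_m$ be the linear span of $\log_m(\mathcal M)$.

**Lemma 2.2.** *All the spaces $V_m$, $m\in\mathcal M$, have the same finite dimension $n$, and $\log_m(\mathcal M)$ has nonempty interior in $V_m$.*

*Proof.* Let $Y^i=\log_m m^i$, $i=1,\dots,r$, be linearly independent. By (F3) there are $\chi_j\in C_c^\infty$ with $\langle\nabla\chi_j,Y^i\rangle=\delta_{ij}$. For $\lambda\in[0,1]^r$ and small $\varepsilon>0$, perform $r$ descent steps:

$$\nu_0=m,\qquad \nu_i=(\mathrm{id}+\varepsilon\lambda_i\log_{\nu_{i-1}}m^i)(\nu_{i-1}).$$

The measure $\nu(\lambda):=\nu_r$ belongs to $\mathcal M$ and is continuous in $\lambda$. Moreover $W_2(\nu_i,m)=O(\varepsilon)$. Taylor's formula and (F2) give, uniformly in $\lambda$,

$$\int\chi_j\,d(\nu(\lambda)-m)=\varepsilon\lambda_j+o(\varepsilon).\tag{2.1}$$

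Suppose that $r>\ell$. The Borsuk–Ulam theorem then yields two antipodal points of the sphere inscribed in $[0,1]^r$ with the same $\nu(\lambda)$. For small $\varepsilon$ this contradicts (2.1), so $\dim V_m\le\ell$.

Each $\log_{m'}$ is itself a continuous injection of $\mathcal M$ into $V_{m'}$. The same argument therefore gives $\dim V_m\le\dim V_{m'}$, and all these dimensions agree.

Finally take $r=n$. Up to $O(\varepsilon^2)$, the left side of (2.1) is the $j$-th coordinate of $\log_m\nu(\lambda)$ in the basis $(Y^i)$. By Brouwer's theorem these coordinates cover $\varepsilon[\frac14,\frac34]^n$ when $\varepsilon$ is small. $\square$

*Proof of Theorem 2.1, except (ii).* By invariance of domain, $m'\in\mathcal M^\circ$ whenever $\log_m m'$ is interior to $\log_m(\mathcal M)$, and this interiority does not depend on $m$. Since $\log_m(\mathcal M)$ is star-shaped, $t\log_m m'$ is then interior for all $t\in(0,1]$. So these points form a dense, geodesically convex, open subset of $\mathcal M$. By density and invariance of domain, this subset is all of $\mathcal M^\circ$. For $m\in\mathcal M^\circ$, an orthonormal basis of $V_m$ now gives (i).

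Let $m,m'\in\mathcal M^\circ$. As $\log_{m'}(\mathcal M^\circ)$ is open, $m$ sits at some time $t\in(0,1)$ on a geodesic issued from $m'$. If $\psi$ is the convex potential of that geodesic, then

$$T_m^{m'}=\nabla\big(\tfrac{1-t}{2}|\cdot|^2+t\psi\big)^*.\tag{2.2}$$

This is a $(1-t)^{-1}$-Lipschitz gradient defined on all of $\mathbb R^d$. Hence every element of $V_m$ has a Lipschitz gradient as a representative. We fix such representatives for $Y_1,\dots,Y_n$. $\square$

### 2.2. The metric

Fix $m\in\mathcal M^\circ$ and write $\mathcal G=\mathcal G_m$. The Jacobian $H_u$ of $Y_u$ is a bounded symmetric matrix field, defined $m$-a.e. and linear in $u$. For $u\in U$, the map $X_u$ is monotone and has the Lipschitz inverse $T_{m_u}^m$. Thus $I+H_u\ge c_uI$ for some $c_u>0$.

We pull tangent spaces back to $L^2(m)$ by setting

$$\mathcal G_u:=\mathcal G_{m_u}\circ X_u,\qquad V_u:=V_{m_u}\circ X_u\subseteq\mathcal G_u.$$

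The chain rule, applied to $\chi\circ X_u$ and to $\chi\circ T^m_{m_u}$, gives

$$\mathcal G_u=(I+H_u)^{-1}\mathcal G,\qquad \mathcal G_u^\perp=(I+H_u)\mathcal G^\perp.\tag{2.3}$$

Let $P$ be the orthogonal projection onto $\mathcal G^\perp$, the space of fields $v$ with $\operatorname{div}(mv)=0$. Define $A_u:\mathbb R^n\to\mathcal G^\perp$ and $S_u:\mathcal G^\perp\to\mathcal G^\perp$ by

$$A_uh:=P(H_uY_h),\qquad S_uv:=P(H_uv).$$

The operator $S_u$ is bounded and self-adjoint, and $I+S_u\ge c_uI$ for $u\in U$. For such $u$, put

$$Z_uh:=Y_h-(I+S_u)^{-1}A_uh,\qquad G_u:=Z_u^*Z_u=I+A_u^*(I+S_u)^{-2}A_u .\tag{2.4}$$

**Lemma 2.3.** *Let $u\in U$, $\varepsilon_j\downarrow0$ and $Z_j\to Z$ in $L^2(m)$. Suppose that $\nu_j:=(X_u+\varepsilon_jZ_j)(m)\in\mathcal M$. Then $\varepsilon_j^{-1}(\log_{m_u}\nu_j)\circ X_u$ converges to the projection of $Z$ onto $\mathcal G_u$. In particular this projection lies in $V_u$.*

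*Proof.* The sequence lies in the finite-dimensional space $V_u$, and its norm is at most $\|Z_j\|$. Let $Z'$ be a limit point. Expanding $\int\chi\,d\nu_j$ in the two available ways gives $\langle\nabla\chi\circ X_u,Z-Z'\rangle=0$ for all $\chi\in C_c^\infty$. $\square$

**Proposition 2.4.** *Let $u\in U$.*

*(a) If $Z\in V_u$ and $\tau\in[0,1)$, the projection of $Z$ onto $\mathcal G_{\tau u}$ lies in $V_{\tau u}$.*

*(b) $V_u=\{Z_uh:h\in\mathbb R^n\}$.*

*(c) The projection of $Y_{G_uh}$ onto $\mathcal G_u$ is $Z_uh$.*

*Proof.* (a) The field $(\tau-1)Y_u$ belongs to $\log_{m_u}(\mathcal M^\circ)\circ X_u$, which is open in $V_u$. Hence $(X_{\tau u}+\varepsilon Z)(m)\in\mathcal M$ for small $\varepsilon$, and Lemma 2.3 applies at $\tau u$.

(b) By (a) with $\tau=0$, each $Z\in V_u$ has the form $Y_h+v$ with $v\in\mathcal G^\perp$. By (2.3),

$$0=P((I+H_u)Z)=A_uh+(I+S_u)v,$$

so $Z=Z_uh$. Both spaces in (b) have dimension $n$.

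(c) By Lemma 2.3, the projection of $Y_w$ onto $\mathcal G_u$ is $Z_uh$ for some $h$. Pairing with $Z_uh'$ gives $w\cdot h'=G_uh\cdot h'$ for all $h'$. $\square$

*Proof of Theorem 2.1(ii).* The metric $g_u:=G_u^{-1}$ is analytic on $U$ by (2.4). Lemma 2.3 and Proposition 2.4(c) give, for fixed $u$,

$$W_2^2(m_u,m_{u+w})=w\cdot g_uw+o(|w|^2).\tag{2.5}$$

Also $W_2(m_u,m_{u'})\le|u-u'|$. Lipschitz curves in $U$ therefore have the same length for $g$ and for $W_2$, whence $W_2\le d_g$. Conversely, a $W_2$-geodesic is a continuous curve in $U$. Its pointwise Lipschitz constant is bounded by (2.5), so it is Lipschitz, and $d_g\le W_2$. $\square$

Thus the minimizing geodesics of $g$ are the Wasserstein geodesics, and the field $Z_uh$ corresponds to the coordinate velocity $G_uh$.

## 3. Closed formulae

The operators in (2.4) act on a space which is in general infinite-dimensional. We now show that only a finite-dimensional part of it is involved.

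**Assumption 3.1.** The members of $\mathcal M$ have finite moments of all orders, and no two of them have the same moments.

This holds if each member has a finite exponential moment, as in the consistency theorem [4, Theorem 3.11]. We call a function $F$ *algebraic* if $Q(y,F(y))\equiv0$ for some nonzero polynomial $Q$.

**Theorem 3.2.** *Let $\mathcal M$ be a closed model satisfying Assumption 3.1, and use the chart of Theorem 2.1 at any $m\in\mathcal M^\circ$.*

*(i) There are Lipschitz fields $v_1,\dots,v_N$, orthonormal in $\mathcal G^\perp$, and matrices $A(u)\in\mathbb R^{N\times n}$ and $S(u)=S(u)^\top\in\mathbb R^{N\times N}$, linear in $u$, with the following property. For $u,u'\in U$ there is a unique $h=h(u,u')\in\mathbb R^n$ such that*

$$T_{m_u}^{m_{u'}}\circ X_u=X_u+Y_h-\sum_{j=1}^N\big[(I+S(u))^{-1}A(u)h\big]_j\,v_j .\tag{3.1}$$

*In particular (1.2) holds, and the metric $g$ is rational.*

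*(ii) The function $W_2^2(m_u,m_{u'})$ and the coordinates of $h$ are algebraic functions of $(u,u')$. The coordinates of $u'$ are algebraic functions of $(u,h)$.*

We begin with the choice of suitable moments. For a polynomial $p$, the function $u\mapsto\int p\circ X_u\,dm$ is a polynomial. Let $r$ be the largest rank attained on $U$ by the differential of a finite family of such functions. Near a point where it is attained, all moments are constant on submanifolds of dimension $n-r$. Assumption 3.1 forces $r=n$. So there are polynomials $p_1,\dots,p_n$ such that

$$f(u):=\Big(\int p_i\,dm_u\Big)_{i\le n}$$

has a Jacobian $J(u)$ whose determinant is a nonzero polynomial. Let $D$ be its degree. The key step is the following.

**Proposition 3.3.** *The space $\mathcal K:=\operatorname{span}\{S_u^jA_uh:\ u,h\in\mathbb R^n,\ j\ge0\}$ is finite-dimensional.*

*Proof.* Fix $h\in\mathbb R^n$ and $u\in U$ with $\det J(u)\ne0$. For $\tau\in[0,1)$ put $w(\tau):=Z_{\tau u}^*Z_uh$. The field $Z_uh-Y_{w(\tau)}$ is orthogonal to $V_{\tau u}$. By Proposition 2.4(a) and (c), its projection onto $\mathcal G_{\tau u}$ lies in $V_{\tau u}$. Therefore

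$$Z_uh-Y_{w(\tau)}\perp\mathcal G_{\tau u}.\tag{3.2}$$

Testing against $\nabla p_i\circ X_{\tau u}\in\mathcal G_{\tau u}$ yields

$$J(\tau u)\,w(\tau)=\big(\langle\nabla p_i\circ X_{\tau u},Z_uh\rangle\big)_{i\le n}.$$

The right side is a polynomial in $\tau$. Hence so is $\det J(\tau u)\,w(\tau)$.

Now let $\sigma$ be the spectral measure of $S_u$ at the vector $A_uh$. It has compact support in $(-1,\infty)$. With $z=-1/\tau$, formula (2.4) gives

$$w(\tau)\cdot h-|h|^2=\int\frac{\tau\,\sigma(ds)}{(1+s)(1+\tau s)}=\int\frac1{s-z}\,\frac{\sigma(ds)}{1+s}.$$

So the Stieltjes transform of the positive measure $\sigma(ds)/(1+s)$ agrees on an interval, and hence off the support, with a rational function. Its poles lie among $z=0$ and the points for which $-1/z$ is a root of $\tau\mapsto\det J(\tau u)$. By Stieltjes inversion, $\sigma$ is supported on at most $D+1$ points.

It follows that the vectors $S_u^jA_uh$, $0\le j\le D+1$, are linearly dependent. Their Gram determinant is a polynomial in $(u,h)$, so they are dependent for all $(u,h)$. Thus the exponents $j\le D$ suffice in the definition of $\mathcal K$. Each $S_u^jA_uh$ is a polynomial in $(u,h)$ with finitely many coefficients in $\mathcal G^\perp$, and the claim follows. $\square$

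*Proof of Theorem 3.2.* (i) The fields $(I+S_u)^{-1}A_uh$, $u\in U$, belong to $\mathcal K$. They span it, as one sees by expanding along rays. They are Lipschitz, being equal to $Y_h-Z_uh$. Let $v_1,\dots,v_N$ be an orthonormal basis of $\mathcal K$, and set

$$A(u)_{ji}:=\langle H_uY_i,v_j\rangle,\qquad S(u)_{jl}:=\langle H_uv_l,v_j\rangle .$$

Then $I+S(u)$ is positive definite on $U$. The cyclic subspace of $S_u$ generated by $A_uh$ lies in $\mathcal K$. Hence $(I+S_u)^{-1}A_uh$ has coordinates $(I+S(u))^{-1}A(u)h$, and (3.1) is Proposition 2.4(b).

(ii) By (i), the map

$$R(u,h):=\Big(\int p_i\circ(X_u+Z_uh)\,dm\Big)_{i\le n}$$

is rational, without poles for $u\in U$. It satisfies $R(u,h(u,u'))=f(u')$. By Proposition 2.4(c), $D_hR(u,0)=J(u)G_u$, which is generically invertible. So the $2n$ functions $u_i,R_i$ form a transcendence basis of the field $\mathbb R(u,h)$.

Let $F$ be a coordinate of $h$, or the right side of (1.2). Then $Q(u,R,F)=0$ for some nonzero polynomial $Q$. Consequently $Q(u,f(u'),F)=0$ when $h=h(u,u')$. This is a nontrivial relation, since $f_1,\dots,f_n$ are algebraically independent.

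Likewise, $Q_j(f(u'),u'_j)=0$ for some $Q_j\ne0$. This gives the nontrivial relation $Q_j(R(u,h),u_j')=0$. $\square$

**Remark 3.4.** Part (i) also holds without Assumption 3.1 if all densities are positive and $C^\infty$ on $\mathbb R^d$, which allows Student tails. In that case optimal maps are smooth [9]. By (2.3), relation (3.2) reads

$$\operatorname{div}\big(m\,(I+\tau H_u)^{-1}(Z_uh-Y_{w(\tau)})\big)=0 .$$

The functions $\operatorname{div}(mY_i)$ are linearly independent, so their matrix of values at some $n$ points is invertible. Evaluate the last equation at these points and multiply by $\det(I+\tau H_u)^2$. This gives a linear system for $w(\tau)$, with polynomial coefficients of degree at most $2d$, which is invertible at $\tau=0$. The proof of Proposition 3.3 then applies with $D=2dn$.

## 4. Models on a fixed convex data space

In this section Assumption 3.1 is not used.

**Theorem 4.1.** *Let $\Omega\subseteq\mathbb R^d$ be closed and convex with nonempty interior. Let $\mathcal M$ be a closed model whose members are equivalent to Lebesgue measure on $\Omega$, and suppose that $\mathcal M$ is not compatible. Then for each $m\in\mathcal M^\circ$, with mean $c$, there is a linear subspace $E$ with $\dim E\ge2$ such that $c+E\subseteq\Omega$ and*

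$$\big(x\mapsto x+t\,Q_E(x-c)\big)(m)\in\mathcal M\qquad\text{for all small }|t|,$$

*where $Q_E$ is the orthogonal projection onto $E$.*

*In particular, $\Omega$ carries such a non-compatible model if and only if it contains an affine plane.*

The proof needs three lemmas, which hold for any closed model. We use the chart at $m\in\mathcal M^\circ$.

**Lemma 4.2.** *$\mathcal M$ is compatible if and only if $A_u=0$ for all $u$.*

*Proof.* If (1.1) holds, then $W_2(m_u,m_{u'})=|u-u'|$. Thus $G_u=I$ and $A_u=0$. Conversely, if $A_u\equiv0$, geodesics are segments in the chart and $W_2(m_u,m_{u'})=|u-u'|$. By density, $(T_m^{m'},T_m^{m''})(m)$ is then an optimal plan for all $m',m''\in\mathcal M$. This implies (1.1). $\square$

Let $\eta_m$ be the orthogonal projection of the identity map onto $V_m$. Put $\pi_m:=\mathrm{id}-\eta_m$, and let $L_m$ be the symmetric Jacobian of $\pi_m$. We omit the subscript at the base point.

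**Lemma 4.3.** *The bilinear map $(u,h)\mapsto A_uh$ is antisymmetric. For $u\in U$, we have $\pi_{m_u}\circ X_u=\pi$, the matrices $L$ and $H_u$ commute, and $L\,Z_uh=L\,Y_h$, all $m$-a.e.*

*Proof.* Write $\eta=Y_e$, and consider

$$\rho(u):=\tfrac12\int|x|^2dm_u=\tfrac12|e+u|^2+\text{const}.$$

Along any geodesic, its second derivative is the squared speed. Thus $\operatorname{Hess}\rho=g$, and $|\nabla\rho|_g^2-2\rho$ is constant. This means that $(e+u)\cdot G_u(e+u)=|e+u|^2$, that is, $A_u(e+u)=0$ on $U$. Separating degrees gives $A_uu=0$, which is the antisymmetry.

It also follows that $Y_{e+u}=Z_u(e+u)\in V_u$. The field $\pi=X_u-Y_{e+u}$ lies in $\mathcal G$ and is orthogonal to $V_m$. By (2.4) it is orthogonal to $V_u$. Hence $\pi_{m_u}\circ X_u=\pi$. Differentiating,

$$L_{m_u}\circ X_u=L(I+H_u)^{-1}.\tag{4.1}$$

This matrix is symmetric, so $L$ commutes with $H_u$.

Since the base point is arbitrary, we have shown that every optimal map within $\mathcal M^\circ$ preserves $\pi$. For small $\varepsilon$, the map $\mathrm{id}+\varepsilon Z_uh$ is $X_u$ followed by an optimal map onto some $m_{u_\varepsilon}$. By Lemma 2.3, $u_\varepsilon=\varepsilon h+o(\varepsilon)$, so $X_{u_\varepsilon}$ is a bi-Lipschitz bijection of $\mathbb R^d$. Therefore, along a sequence $\varepsilon\to0$ and for $m$-a.e. $x$,

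$$\pi(x)=\pi\big(X_{u_\varepsilon}^{-1}(x+\varepsilon Z_uh(x))\big)=\pi\big(x+\varepsilon(Z_uh-Y_h)(x)+o(\varepsilon)\big).$$

Rademacher's theorem gives the last assertion. $\square$

**Lemma 4.4.** *Let $F$ be either of the subspaces*

$$F_1=\Big\{h:\int Y_h\,dm=0\Big\},\qquad F_2=\{h:LY_h=0\ m\text{-a.e.}\}.$$

*Then $A_uh=0$ for all $h\perp F$. For small $\delta$, the set $\{m_u:u\in F,\ |u|<\delta\}$ is a closed model.*

*Proof.* For the second claim it suffices to show that $U\cap F$ is totally geodesic, since small Riemannian balls are convex.

Each coordinate of the mean is affine along geodesics. So $U\cap F_1$ is totally geodesic. In the chart such a coordinate has the form $b\cdot u+\text{const}$, and its gradient has constant length. Thus $b\cdot G_ub=|b|^2$ and $A_ub=0$. These vectors $b$ span $F_1^\perp$.

We turn to $F_2$. By Proposition 2.4(c) and (2.3),

$$Y_{G_uh}-Z_uh=(I+H_u)v\quad\text{for some }v\in\mathcal G^\perp.$$

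Applying $P$ gives $v=(I+S_u)^{-2}A_uh$. This is the derivative of $Y_h-Z_{tu}h$ at $t=1$, so $Lv=0$ by Lemma 4.3. Applying $L$ to the displayed identity, we obtain $LY_{G_uh}=LY_h$. In other words, $G_u-I$ takes values in $F_2$. Hence $G_uF_2=F_2$. For $h\perp F_2$ we get $h\cdot(G_u-I)h=0$, so $A_uh=0$.

Consider now the distribution $m'\mapsto\{Y\in V_{m'}:L_{m'}Y=0\}$, which does not depend on a chart. By (4.1) and Lemma 4.3, it contains $Z_uh$ if and only if $h\in F_2$. Since $Z_uh$ has coordinate velocity $G_uh$, the distribution is the constant subspace $F_2$ in our chart.

A geodesic issued from $m$ and initially tangent to the distribution thus stays tangent to it. As the base point is arbitrary, this is true of all geodesics. So $U\cap F_2$ is totally geodesic. $\square$

*Proof of Theorem 4.1.* Consider the non-compatible closed models contained in $\mathcal M$ which have $m$ in their interior. Replace $\mathcal M$ by one of least dimension. By antisymmetry and Lemma 4.4, the nonzero map $A$ remains nonzero on $F_1\times F_1$ and on $F_2\times F_2$. Lemma 4.2 and minimality give $F_1=F_2=\mathbb R^n$. In particular

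$$\int\eta\,dm=0,\qquad (D\eta)\,\eta=\eta\quad\text{a.e. in }\Omega .$$

Write $\eta=\nabla\varphi$. After adding a constant to $\varphi$, the second identity becomes $|\eta|^2=2\varphi$ on $\Omega$. Thus $|\eta|$ has gradient of norm at most one a.e. in $\Omega$, and it is $1$-Lipschitz there.

The maps $\mathrm{id}+t\eta$ send $\Omega$ into itself for small $|t|$, so the flow of $\eta$ preserves $\Omega$. Along a trajectory, $|\eta|^2=2\varphi$ gives $|\eta(x_t)|=e^t|\eta(x_0)|$. The length of an arc therefore equals the increment of the $1$-Lipschitz function $|\eta|$, and trajectories are straight. We conclude that for $x\in\Omega$ and $r\ge0$,

$$\pi(x)+r\eta(x)\in\Omega,\qquad \big|\eta(\pi(x)+r\eta(x))\big|=r|\eta(x)|.\tag{4.2}$$

In particular $\pi(x)\in C:=\{y\in\Omega:\eta(y)=0\}$. For $y\in C$, the Lipschitz bound gives $r|\eta(x)|\le|\pi(x)+r\eta(x)-y|$. Letting $r\to\infty$,

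$$\eta(x)\cdot(\pi(x)-y)\ge0 .$$

The left side has integral zero, because $\eta\perp\pi$ and $\eta$ is centred. It therefore vanishes for all $x\in\Omega$ and $y\in C$. So $\pi$ is the orthogonal projection onto the affine hull of $C$. Let $E$ be the orthogonal complement of the direction of this hull. Since $\eta$ is centred, $\eta(x)=Q_E(x-c)$. This gives the required dilations. As $c$ is interior to $\Omega$, (4.2) also gives $c+E\subseteq\Omega$.

Finally $L=I-Q_E$ and $F_2=\mathbb R^n$, so all the gradient fields $Y_h$ take values in $E$. On $\Omega$ they thus depend only on $Q_Ex$. If $\dim E\le1$, then every $H_uY_h$ is a gradient and $A=0$, a contradiction.

For the last sentence of the theorem, suppose that $\Omega$ contains a plane. After a rotation, $\Omega=\mathbb R^2\times\Omega'$. The products of the planar Gaussian laws with a fixed law equivalent to Lebesgue measure on $\Omega'$, of finite second moment, form a non-compatible closed model. $\square$

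## 5. On the computation of barycenters in a closed model

Definition 1.1 involves two measures at a time. We now show that, locally, it implies closedness under population barycenters. We also show that the stochastic gradient descent of [4],

$$\mu_{j+1}=(\mathrm{id}+\gamma_j\log_{\mu_j}m^j)(\mu_j),\qquad m^j\overset{iid}\sim\Pi,$$

converges without Conditions (4.13) and (4.14) of that paper. Once Theorem 2.1 is available, the argument follows familiar lines; compare [1, 12, 8, 5]. Under Assumption 3.1, Theorem 3.2 makes each step a composition of two algebraic maps in finite dimension.

**Proposition 5.1.** *Let $\mathcal M$ be a closed model, and let $B$ be a sufficiently small closed ball in $\mathcal M$ around $m\in\mathcal M^\circ$. If $\Pi$ is concentrated on $B$, its Wasserstein barycenter $\hat\mu$ belongs to $B$. If $\mu_0\in B$ and $\gamma_j=2/(j+2)$, then $\mu_j\to\hat\mu$ a.s., and*

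$$\mathbb E\,W_2^2(\mu_j,\hat\mu)\le\frac{4\operatorname{diam}(B)^2}{j+2}.$$

*Proof.* For small $B$, the ball is compact and convex, and the risk $\frac12\int W_2^2(\cdot,m')\,\Pi(dm')$ has Hessian at least $g/2$ on it. The risk has a critical point $\hat\mu\in B$ [12], so that $\int\log_{\hat\mu}m'\,\Pi(dm')=0$. We check that $\hat\mu$ minimizes the risk among all laws.

Fix a small $\delta>0$, and let $(e_i)$ be the standard basis of $\mathbb R^n$. If $B$ is small enough, the geodesic from $m_{\delta e_i}$ to $\hat\mu$ extends to twice its length. By (2.2) with $t=\frac12$, we then have $\log_{\hat\mu}m_{\delta e_i}=\nabla\varphi_i$, with $\nabla\varphi_i$ being $1$-Lipschitz on $\mathbb R^d$. Shrinking $B$ independently of $\Pi$, these fields form a basis of $V_{\hat\mu}$, and for $m'\in B$,

$$\log_{\hat\mu}m'=\sum_ia_i(m')\nabla\varphi_i,\qquad\sum_i|a_i(m')|\le1 .$$

Thus $\frac12|x|^2+\sum_ia_i(m')\varphi_i$ is convex. For any law $\nu$ with finite second moment, Kantorovich duality gives

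$$\tfrac12W_2^2(\nu,m')-\tfrac12W_2^2(\hat\mu,m')\ge-\sum_ia_i(m')\int\varphi_i\,d(\nu-\hat\mu).$$

Each $a_i$ has zero mean under $\Pi$, so $\hat\mu$ is a barycenter. It is the only one by [4, Lemma B.2].

The iterates stay in $B$. Put $D_j:=W_2^2(\mu_j,\hat\mu)$. Coupling through $\mu_j$ gives $D_{j+1}\le\|\gamma_j\log_{\mu_j}m^j-\log_{\mu_j}\hat\mu\|^2$. The Hessian bound gives $\int\langle\log_{\mu_j}m',\log_{\mu_j}\hat\mu\rangle\,\Pi(dm')\ge D_j/2$. Hence, conditionally on the past,

$$\mathbb E[D_{j+1}\mid m^0,\dots,m^{j-1}]\le(1-\gamma_j)D_j+\gamma_j^2\operatorname{diam}(B)^2 .$$

The rate follows by induction. Almost sure convergence follows because $D_j+\operatorname{diam}(B)^2\sum_{i\ge j}\gamma_i^2$ is a nonnegative supermartingale whose mean tends to zero. $\square$

## 6. Closed families with non-Gaussian geometry

### 6.1. Construction

Fix an integer $k\ge2$. For $s>0$ define

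$$p_1=\sqrt{\frac{k^2(s+1)}{k^2(s+1)-s}},\qquad q_1=\sqrt s,\qquad p_2=\sqrt{s+1},\qquad q_2=-\sqrt{p_1^2-1}.$$

These functions satisfy

$$p_1^2-q_2^2=1,\qquad p_2^2-q_1^2=1,\qquad p_1q_1+k\,p_2q_2=0.\tag{6.1}$$

For $z=(a,b)\in\mathbb C^2$ and an angle $\theta$, put

$$X_z(s,\theta):=\begin{pmatrix}p_1\operatorname{Re}(ae^{i\theta})+p_2\operatorname{Re}(be^{ik\theta})\\ q_1\operatorname{Im}(ae^{i\theta})+q_2\operatorname{Im}(be^{ik\theta})\end{pmatrix}.$$

Let $\theta$ be uniform, and let $s$ be independent of it, with a smooth density supported in $[1,2]$. By (6.1), $p_1^2+q_1^2=p_2^2+q_2^2$. Hence $\mathbb E|X_z|^2=\kappa^2|z|^2$ for some constant $\kappa>0$. Let $m_z$ be the law of $X_z/\kappa$. It is invariant under the circle action $\alpha\cdot z:=(e^{i\alpha}a,e^{ik\alpha}b)$. Set $z_0:=(1,0)$.

**Theorem 6.1.** *For small $\delta>0$, the family $\mathcal M_k:=\{m_z:|z-z_0|<\delta\}$ is a three-dimensional closed model of smooth, compactly supported densities on $\mathbb R^2$, and (1.3) holds. Moreover:*

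*(i) the moments of order at most $k$ depend only on $(|a|,|b|)$;*

*(ii) no neighbourhood of $m_{z_0}$ in $\mathcal M_k$ is isometric to a set of Gaussian laws, in any dimension.*

By (i), the order of the moments needed in Section 3 cannot be bounded in terms of $n$ and $d$. Compatible closed models, elliptical families with a fixed generator, and their products are all isometric to sets of Gaussian laws. So (ii) separates $\mathcal M_k$ from all of them.

**Lemma 6.2.** *If $\omega(z,z'):=\operatorname{Im}(\bar aa'+k\,\bar bb')=0$, then the one-form $X_{z'}\cdot dX_z$ is exact on $(0,\infty)\times\mathbb S^1$.*

*Proof.* Write $X_a=X_{(a,0)}$ and $X_b=X_{(0,b)}$. Direct computation gives

$$\begin{aligned}X_{a'}\cdot dX_a-X_a\cdot dX_{a'}&=(p_1^2+q_1^2)\operatorname{Im}(\bar aa')\,d\theta,\\ X_{b'}\cdot dX_b-X_b\cdot dX_{b'}&=k(p_2^2+q_2^2)\operatorname{Im}(\bar bb')\,d\theta.\end{aligned}$$

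These two forms cancel when $\omega(z,z')=0$. Since $d(X_z\cdot X_{z'})$ and $d(X_a\cdot X_b)$ are exact, it remains to show that every mixed term $X_b\cdot dX_a$ is exact.

Define functions $\beta_1,\beta_2$ of $s$ by

$$\beta_1-k\beta_2=p_1p_2,\qquad\beta_2-k\beta_1=q_1q_2.\tag{6.2}$$

From (6.1) we get $p_1\dot p_2=-kq_2\dot q_1$ and $q_1\dot q_2=-kp_2\dot p_1$. Differentiating (6.2) then gives $\dot\beta_1=p_2\dot p_1$ and $\dot\beta_2=q_2\dot q_1$. These two identities and (6.2) are respectively the $ds$ and $d\theta$ components of

$$X_b\cdot dX_a=d\Big(\beta_1\operatorname{Re}(ae^{i\theta})\operatorname{Re}(be^{ik\theta})+\beta_2\operatorname{Im}(ae^{i\theta})\operatorname{Im}(be^{ik\theta})\Big).\qquad\square$$

### 6.2. Proof of Theorem 6.1

Since $\dot p_1,\dot q_1>0$, the map $X_{z_0}=(p_1\cos\theta,q_1\sin\theta)$ embeds $[\frac12,3]\times\mathbb S^1$ as a union of nested ellipses. So $X_z$ is also an embedding for $z$ near $z_0$, and $m_z$ has a smooth density.

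Let $z,z'$ be near $z_0$ with $\omega(z,z')=0$. By Lemma 6.2,

$$X_{z'}\circ X_z^{-1}=\mathrm{id}+\nabla\varphi$$

on the embedded annulus, with $\|\varphi\|_{C^2}=O(|z-z'|)$. Cutting $\varphi$ off outside the image of $[1,2]\times\mathbb S^1$ makes $\frac12|x|^2+\varphi$ convex on $\mathbb R^2$. Hence $(X_z,X_{z'})/\kappa$ is an optimal coupling, of cost $|z-z'|^2$.

For general $z,z'$ near $z_0$, choose $\alpha$ minimizing $|z-\alpha\cdot z'|$. Then $\alpha\cdot z'$ is near $z_0$, and the first-order condition is $\omega(z,\alpha\cdot z')=0$. This proves (1.3). Thus $\mathcal M_k$ is isometric to a ball in the three-dimensional Riemannian quotient $\{a\ne0\}/\mathbb S^1$. Small balls are convex, so by (F1) it is a closed model.

(i) A moment of order $j$ is a polynomial of degree $j$ in $(a,\bar a,b,\bar b)$ which is invariant under the circle. An invariant monomial which is not a product of powers of $|a|^2$ and $|b|^2$ has degree at least $k+1$.

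(ii) Suppose that such an isometry exists. The first and second moments of the Gaussian laws then give continuous functions near $m_{z_0}$ which separate points and are polynomials of degree at most two along every geodesic. Let $F$ be one of them. For small tangent vectors $v$,

$$F(y)=3F(\exp_yv)-3F(\exp_y2v)+F(\exp_y3v).$$

Averaging over $v$ against a smooth kernel shows that $F$ is smooth. It is therefore a quadratic polynomial in normal coordinates at $z_0$. These coordinates are $(r-1,w)$, where $r=|a|$ and $w=b\,(\bar a/|a|)^k$.

For small $b_0>0$, the line $a=1+it$, $b=b_0-it/(kb_0)$ satisfies $\omega(z,\dot z)=0$, so it defines a geodesic. Along it,

$$r=\sqrt{1+t^2},\qquad w=\Big(b_0-\frac{it}{kb_0}\Big)\Big(\frac{1-it}{1+it}\Big)^{k/2},\qquad \bar w=\Big(b_0+\frac{it}{kb_0}\Big)\Big(\frac{1+it}{1-it}\Big)^{k/2}.$$

Continue these three expressions analytically to $t=i\tau$, and let $\tau\uparrow1$. The monomials $w^2$, $w$ and $rw$ blow up with the distinct orders $k$, $k/2$ and $(k-1)/2$. All other monomials of degree at most two in $(r,w,\bar w)$ stay bounded.

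Since $F$ is a polynomial in $t$ along this geodesic, the coefficients of $w^2$, $w$ and $rw$ vanish. As $F$ is real, so do those of their conjugates. Thus $F$ depends only on $r$ and $|w|$. No such function distinguishes the distinct points $(r,w)$ and $(r,-w)$, $w\neq0$, which is a contradiction. $\square$
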